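# A continuum of value-at-risk constraints is NP-hard for every integrable factor distribution that is not symmetric stable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the maximization of the expected return of a long-only portfolio whose value-at-risk (VaR) is at least that of a benchmark portfolio at every probability level. The returns are affine functions of $m$ independent risk factors with a fixed common distribution, which is centered and nondegenerate. For normal factors this problem is non-convex, yet decidable in polynomial time. We prove that it is NP-hard for every factor distribution that is not symmetric stable. Thus, unless P = NP, the normal distribution is the only one of finite variance for which the problem is tractable. For non-normal factors with an exponential moment, hardness persists when every constraint may be violated by $m^{1/2-\varepsilon}$ standard deviations of the benchmark. In contrast, a tolerance in the probability level leads to a polynomial time approximation scheme, provided the factors are continuous with finite variance and the benchmark is not constant. Under the exponential time hypothesis, the degree of its running time cannot be bounded independently of the tolerance unless the factors are normal.

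## 1 Introduction

Non-convexity is the usual reason for regarding VaR-constraints as difficult. Henrion [10] showed that this reason is not conclusive. He imposed VaR-constraints at all probability levels at once, which amounts to first order stochastic dominance over a benchmark. For normal returns this infinite family collapses to one equation for the variance and one inequality for the mean. The problem is non-convex, but without further portfolio constraints it has a closed form solution. This raises the question of how far beyond the normal distribution such a family of constraints remains manageable.

We answer this question for linear factor models. A normal return vector has the form $\mu+A\xi$, where $\xi$ has independent standard normal components. We keep this form and replace the normal distribution of the components by an arbitrary fixed distribution with mean zero.

Our first finding is negative. Apart from the symmetric stable distributions, to which the argument of [10] applies directly, *every* choice makes the problem NP-hard. This includes distributions arbitrarily close to the normal one in total variation. It also includes the uniform, logistic and Laplace distributions, for which each single VaR-constraint is convex or reverse convex (see [16], [11]). If the factors have an exponential moment, even a large monetary tolerance in the constraints does not help.

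Our second finding is positive. For continuous factors of finite variance and a nonconstant benchmark, any fixed tolerance in the probability level restores polynomial solvability, however many factors there are. For non-normal factors, the degree of the polynomial has to depend on the tolerance, assuming the exponential time hypothesis.

Optimization under first order dominance constraints was investigated in [6]. For finitely many scenarios there are mixed-integer formulations (see [15], [17]), and a single VaR-constraint already leads to NP-hardness [1]. In that setting the combinatorial problem is written into the distribution, whereas here the factor distribution is prescribed and only linear data can be chosen. For particular distributions, such as the uniform one, it is also hard to evaluate a probability to very high accuracy (see the discussion in [18]). This is not the source of hardness below, since the dominating portfolios in our instances can be recognized by inspection. Stable portfolio models go back to [7], and a recent result on portfolio separation under first order dominance is [8].

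Some ingredients are borrowed. The use of the logarithm of the characteristic function follows the theory of identically distributed linear forms of Marcinkiewicz and Linnik (see [13]). Enforcing integrality by a concave penalty is standard (see, e.g., [19]). Separating a few large weights from a nearly normal remainder has been used for a single probabilistic objective or constraint in [4] and [5]; see also [2] for uniform normal approximation. With all levels present, the variance of the remainder must be controlled from below as well as from above. This is a norm maximization problem, and Lemma 4.1 is the device that solves it.

## 2 VaR-constraints at all levels under independent risk factors

Fix a nondegenerate distribution $\zeta$ on $\mathbb R$ with mean zero. We denote its characteristic function by $\varphi$ and its variance, when finite, by $\sigma^2$. The returns of $n$ assets are
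$$X=\mu+A\xi ,$$
where $\xi_1,\dots,\xi_m$ are independent with distribution $\zeta$. A portfolio is a point $z$ of the simplex $\Delta=\{z\ge0\mid\sum_i z_i=1\}$. We write $a_i$ for the rows of $A$ and call the components of $w(z):=A^Tz$ the *exposures* of $z$. With $S(w):=\langle w,\xi\rangle$, the return of $z$ is
$$\langle z,X\rangle=\langle z,\mu\rangle+S(w(z)).$$

Let $\mathrm{VaR}_p(U):=\inf\{t\mid P(U\le t)\ge p\}$. The benchmark is the return $Y=\langle y,X\rangle$ of a given portfolio $y$. We study the problem
$$\max\{\langle z,\mu\rangle\mid \mathrm{VaR}_p(\langle z,X\rangle)\ge \mathrm{VaR}_p(Y)\ \ \forall p\in(0,1),\ z\in\Delta\}.\tag{1}$$
Its constraints are equivalent to the first order dominance relation $\langle z,X\rangle\succeq Y$, where $U\succeq U'$ means that $P(U\le t)\le P(U'\le t)$ for all $t$. The feasible set is compact and contains $y$, so the maximum is attained.

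An instance consists of rational data $A,\mu,y$. The distribution $\zeta$ is not part of the input. Our reductions and algorithms contain finitely many rational constants depending on $\zeta$, and on $\varepsilon$ where it occurs. No computability assumption on $\zeta$ is needed. The *decision version* of (1) asks whether the optimal value is at least a given rational $r\ge\langle y,\mu\rangle$.

Since $\zeta$ has a mean, it is *symmetric stable* exactly if $\varphi(t)=\exp(-c|t|^\alpha)$ for some $c>0$ and $\alpha\in(1,2]$. This case is settled by the argument of [10], together with a standard observation that takes care of the simplex.

**Proposition 2.1** *Let $\zeta$ be symmetric stable of index $\alpha$, let $r\ge\langle y,\mu\rangle$, and put $\Delta_r:=\{z\in\Delta\mid\langle z,\mu\rangle\ge r\}$. The optimal value of (1) is at least $r$ if and only if $\Delta_r\neq\emptyset$ and*
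$$\min_{z\in\Delta_r}\|w(z)\|_\alpha\le\|w(y)\|_\alpha\le\max_{z\in\Delta_r}\|w(z)\|_\alpha .$$
*The minimum is a convex program, and the maximum is attained at one of $O(n^2)$ explicit points. For normal $\zeta$, the decision version of (1) is solvable in polynomial time.*

**Proof.** We have $\mathrm{VaR}_p(\langle z,X\rangle)=\langle z,\mu\rangle+\|w(z)\|_\alpha\mathrm{VaR}_p(\xi_1)$, and $\mathrm{VaR}_p(\xi_1)$ is unbounded in both directions. Hence $z$ is feasible if and only if $\|w(z)\|_\alpha=\|w(y)\|_\alpha$ and $\langle z,\mu\rangle\ge\langle y,\mu\rangle$. The criterion follows because $\Delta_r$ is connected. The maximum is attained at a vertex of $\Delta_r$, and all these vertices lie on edges of $\Delta$. For $\alpha=2$, the squared minimum is the value of a convex quadratic program, which can be solved exactly in polynomial time [14]. ∎

## 3 The failure of tractability outside the symmetric stable distributions

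In Proposition 2.1, dominance fixes the value of the single convex function $\sum_j|w_j|^\alpha$. We shall see that for any other distribution it controls a sum
$$G(w):=\sum_j g(w_j)$$
in which $g$ is convex in one place and concave in another. Call $g:[-1,1]\to\mathbb R$ *indefinite* if it is twice continuously differentiable on $(-1,1)\setminus\{0\}$ and $g''$ takes both signs there.

We use the NP-complete problem X3C [9]. Its input is a set $E$ of $3k$ elements together with three-element subsets $C_1,\dots,C_n$. The question is whether there is an *exact cover*, that is, a subfamily partitioning $E$. In the reductions, assets are numbered $0,\dots,n$.

**Lemma 3.1** *Let $g$ be indefinite. There are a rational $c>0$ and a polynomial time procedure which turns an instance of X3C into a rational matrix $A$ with rows $a_0,\dots,a_n\in[-1,1]^m$, $m\ge k$, such that:*

*(a) if there is an exact cover, then $w(z)$ is a permutation of $a_0$ for some $z\in\Delta$ with $z_0=0$;*

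*(b) if there is none, then $G(w(z))-G(a_0)\ge ck^{-2}(1-z_0)$ for all $z\in\Delta$.*

**Proof.** Multiplying $g$ by a positive constant only affects $c$. We may therefore choose rationals $c_1,c_2$ and $\rho>0$, and an integer $\Lambda$, such that the intervals $I_\nu=[c_\nu-\rho,c_\nu+\rho]$ lie in $(-1,1)\setminus\{0\}$ and
$$1\le g''\le\Lambda\ \text{ on }I_1,\qquad 1\le -g''\le\Lambda\ \text{ on }I_2 .$$
Put $\delta:=\rho/k$ and $L:=16\Lambda^2k^2$. For $z\in\Delta$ define
$$\lambda:=1-z_0,\qquad x_i:=kz_i\quad(i\ge1),\qquad d_e:=\sum_{i:\,e\in C_i}x_i-\lambda\quad(e\in E).\tag{2}$$
The exposures of $z$ are to consist of

- $L$ copies of the pair $(c_1+\delta d_e,\ c_1-\delta d_e)$ for each $e\in E$;
- one pair $(c_2+\delta x_i,\ c_2+\delta(1-x_i))$ for each $i\ge1$.

These numbers lie in $I_1$ and $I_2$, respectively. They are affine in $z$, so on $\Delta$ they have the form $A^Tz$, where $a_i$ is their value at the $i$-th vertex. In particular, $a_0$ corresponds to $x=0$ and $d_e=0$.

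Given an exact cover, put $z_i=1/k$ on its members. Then all $d_e$ vanish and all $x_i$ are $0$ or $1$. This proves (a).

To prove (b), we estimate the contribution of each pair to $G(w(z))-G(a_0)$. A pair of the first kind contributes at least $\delta^2d_e^2$. A pair of the second kind contributes $f(x_i)$, where $f(0)=f(1)=0$ and $2\delta^2\le-f''\le2\Lambda\delta^2$ on $[0,k]$. The error formula for linear interpolation yields
$$f(x)\ge\delta^2x(1-x)\quad(0\le x\le1),\qquad f(x)\ge-\Lambda\delta^2x(x-1)\quad(1<x\le k).$$
Let $d:=\max_e|d_e|$ and $\Gamma:=\sum_{i:\,x_i\le1}x_i(1-x_i)$. Since $x_i\le\lambda+d\le1+d$ and $\sum_ix_i=k\lambda$, we obtain
$$\delta^{-2}\big(G(w(z))-G(a_0)\big)\ge Ld^2-\Lambda k\lambda d+\Gamma\ge 8d^2+\Gamma-\lambda/32 .\tag{3}$$
The last step uses $8\Lambda^2k^2d^2-\Lambda k\lambda d\ge-\lambda^2/32$.

We claim that $8d^2+\Gamma\ge2\lambda/9$. This is clear if $d\ge1/6$, so let $d<1/6$. Call $C_i$ heavy if $x_i>2/3$. Heavy sets are pairwise disjoint because $4/3>1+d$. If no set is heavy, then $\Gamma\ge k\lambda/3$. Otherwise $\lambda>2/3-d>1/2$. As there is no exact cover, some element $e$ lies in no heavy set, whence
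$$\Gamma\ge\tfrac13(\lambda+d_e)\ge\tfrac13\big(\lambda-\tfrac16\big)\ge\tfrac29\lambda .$$
This proves the claim. Now (3) gives $G(w(z))-G(a_0)\ge\delta^2\lambda/6$. ∎

Next, we extract an indefinite function from $\zeta$. Let $(-t_0,t_0)$, with $t_0\le\infty$, be the largest interval around zero on which $\varphi$ does not vanish. Let $\psi$ be the continuous logarithm of $\varphi$ on this interval with $\psi(0)=0$. Since $\zeta$ has mean zero, $\psi$ is continuously differentiable and $\psi'(0)=0$. Moreover, $\psi(-t)=\overline{\psi(t)}$.

For a smooth complex-valued function $\chi$ with compact support in $\Omega:=(-\infty,\log t_0)$, put
$$g_\chi(w):=\mathrm{Re}\int\psi(e^\tau w)\,\chi(\tau)\,d\tau .$$
This function is defined on a neighbourhood of $[-1,1]$. It is smooth away from zero, because $g_\chi(\pm e^s)=\mathrm{Re}\int\psi(\pm e^\tau)\chi(\tau-s)\,d\tau$.

**Lemma 3.2** *If $\zeta$ is not symmetric stable, then $g_\chi$ is indefinite for some $\chi$.*

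**Proof.** Suppose that no $g_\chi$ is indefinite. Put $u(\tau):=\psi(e^\tau)$ and let $\Psi:=u''-u'$, a generalized function on $\Omega$. It represents $t^2\psi''(t)$ in the variable $\tau=\log t$. If $\Psi$ were zero, then $\psi$ would vanish and $\zeta$ would be degenerate. Hence $\Psi\ne0$.

Consider the real-linear functionals $\ell_w(\chi):=w^2g_\chi''(w)$. Differentiation gives
$$\ell_{e^{-h}}(\chi)=\mathrm{Re}\,\langle\Psi(\cdot-h),\chi\rangle\quad(h\ge0),\qquad \ell_{-1}(\chi)=\mathrm{Re}\,\langle\overline\Psi,\chi\rangle .$$
As $\chi$ may be complex, these real parts determine the generalized functions. In particular, $\ell_1\neq0$.

By our supposition and continuity, $\ell_w(\chi)\ell_1(\chi)\ge0$ for all $\chi$ and $0<|w|\le1$. It follows that $\ell_w$ vanishes on the kernel of $\ell_1$, since otherwise a small perturbation of $\chi$ would produce opposite signs. Thus $\ell_w$ is a nonnegative multiple of $\ell_1$.

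For $w=-1$, this says that $\overline\Psi$ is a nonnegative multiple of $\Psi$, so $\Psi$ is real. For $w=e^{-h}$, it says that $\Psi(\cdot-h)=\gamma(h)\Psi$ on $\Omega$, with real $\gamma(h)$. Testing against a fixed $\chi$ with $\langle\Psi,\chi\rangle\ne0$ shows that $\gamma$ is smooth on $[0,\infty)$. Differentiating at $h=0$, we find $\Psi'=\alpha\Psi$ for some real $\alpha$. Therefore
$$\psi''(t)=Ct^{\alpha-2}\qquad(0<t<t_0)$$
with real $C\ne0$. Since $\psi'$ is continuous and $\psi(0)=\psi'(0)=0$, we have $\alpha>1$ and $\varphi(t)=\exp(-c|t|^\alpha)$ on $(-t_0,t_0)$ for some real $c\neq0$. By continuity, $\varphi$ cannot vanish at $t_0$, so $t_0=\infty$. Hence $\zeta$ is symmetric stable. ∎

Combining the two lemmas, we arrive at our main result.

**Theorem 3.3** *Let $\zeta$ be a nondegenerate distribution with mean zero which is not symmetric stable. Given an instance of (1) and a rational $\eta>0$, it is NP-hard to distinguish between the following cases:*

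*(i) the return of some portfolio has the distribution of $Y+\eta$;*

*(ii) the benchmark portfolio $y$ is the only feasible point.*

*In particular, the decision version of (1) is NP-hard.*

**Proof.** Take $g=g_\chi$ from Lemma 3.2 and $A$ from Lemma 3.1. Let $y$ hold asset $0$ only, and put $\mu_0=0$ and $\mu_i=\eta$ for $i\ge1$. With $\lambda=1-z_0$,
$$Y=S(a_0),\qquad\langle z,X\rangle=S(w(z))+\lambda\eta .\tag{4}$$
If there is an exact cover, then (i) holds by Lemma 3.1(a), whatever the value of $\eta$.

Suppose that there is no exact cover. Let $z$ be feasible and write $w=w(z)$. Realize the two returns in (4) by their quantile functions on $(0,1)$. Their difference is then nonnegative and has mean $\lambda\eta$. This gives a coupling of $S(w)$ and $S(a_0)$ with expected distance at most $2\lambda\eta$. Consequently,
$$\Big|\prod_j\varphi(tw_j)-\prod_j\varphi(ta_{0j})\Big|\le2\lambda\eta|t| .$$

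Choose $T<t_0$ with $e^\tau\le T$ on the support of $\chi$, and let $\beta:=\min_{|t|\le T}|\varphi(t)|>0$. For $0\le t\le T$, the function $D(t):=\sum_j(\psi(tw_j)-\psi(ta_{0j}))$ satisfies
$$|e^{D(t)}-1|\le2T\beta^{-m}\eta\lambda .$$
Put $\eta:=B^{-m}$. Since $m\ge k$, an integer $B$ depending only on $\zeta$ can be chosen such that, for all instances,
$$2T\beta^{-m}\eta\le\tfrac12,\qquad 4T\|\chi\|_1\beta^{-m}\eta<ck^{-2}.$$
The number $\eta$ has polynomial length.

As $D$ is continuous and $D(0)=0$, the value $D(t)$ is the principal logarithm of $e^{D(t)}$. Hence $|D(t)|\le2|e^{D(t)}-1|$, and
$$G(w)-G(a_0)=\mathrm{Re}\int D(e^\tau)\chi(\tau)\,d\tau\le4T\|\chi\|_1\beta^{-m}\eta\,\lambda .$$
By Lemma 3.1(b), this forces $\lambda=0$, which is (ii). ∎

The only symmetric stable distributions of finite variance are the normal ones. Together with Proposition 2.1, this gives a characterization of normality.

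**Corollary 3.4** *Assume P $\ne$ NP, and let $\zeta$ have finite variance. The decision version of (1) is solvable in polynomial time if and only if $\zeta$ is normal.*

The gain $\eta$ in the preceding proof is very small, so one may suspect that the hardness disappears under a modest tolerance. For factors with an exponential moment this is far from true. We write $\sigma(Y)$ for the standard deviation of the benchmark.

**Theorem 3.5** *Let $\zeta$ be non-normal, let $\mathbb E\,e^{\theta|\xi_1|}<\infty$ for some $\theta>0$, and let $\varepsilon\in(0,1/2)$. Then Theorem 3.3 remains true for instances with*
$$\eta\ge m^{1/2-\varepsilon}\sigma(Y),$$
*and with the following addition to (ii): every portfolio with $\langle z,X\rangle+\eta\succeq Y$ has expected return at most $\mathbb EY+\eta/3$.*

**Proof.** After decreasing $\theta$, the function $K(t):=\log\mathbb E\,e^{t\xi_1}$ is smooth near $[-\theta,\theta]$, and $K''>0$ there.

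The ratio $K''(-\theta w/2)/K''(\theta w)$ is not constant on $(-1,1)$. Otherwise it would equal $1$, and iterating $K''(t)=K''(-t/2)$ would show that $K''$ is constant, so that $\zeta$ would be normal. Choose $a>0$ such that $4a$ lies strictly between two values of this ratio. Then
$$g(w):=K(-\theta w/2)-aK(\theta w)$$
is indefinite.

Suppose that $S(w)+b\succeq S(a_0)$ with $b\ge0$ and $w,a_0\in[-1,1]^m$. Taking expectations of the increasing function $e^{\theta t}$ and the decreasing function $e^{-\theta t/2}$, we get
$$\sum_jK(\theta w_j)+\theta b\ge\sum_jK(\theta a_{0j}),\qquad \sum_jK(-\theta w_j/2)-\theta b/2\le\sum_jK(-\theta a_{0j}/2).$$
Hence $G(w)-G(a_0)\le Cb$, where $C\ge(a+1/2)\theta$ is a fixed integer.

Let the matrix of Lemma 3.1 have $m_0$ columns, and repeat each column $R$ times. This preserves (a) and multiplies the bound in (b) by $R$. Define $y$ and $\mu$ as before, now with $\eta:=Rc/(4Ck^2)$. An exact cover again yields (i).

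If there is no exact cover and $\langle z,X\rangle+s\succeq Y$ for some $s\ge0$, then
$$4C\eta\lambda\le G(w(z))-G(a_0)\le C(\lambda\eta+s).$$
Thus $\lambda\eta\le s/3$. The choices $s=0$ and $s=\eta$ give (ii) and its addition.

Finally, $m=Rm_0$ and $\sigma(Y)\le\sigma\sqrt m$, so
$$m^{1/2-\varepsilon}\sigma(Y)\le\sigma R^{1-\varepsilon}m_0 .$$
The right-hand side is at most $\eta$ once $R^\varepsilon\ge4C\sigma k^2m_0/c$. A polynomially large $R$ suffices. ∎

Under the assumptions of Theorem 3.5, it is therefore NP-hard to realize even half of the optimal gain over the benchmark while violating each VaR-constraint by at most $m^{1/2-\varepsilon}$ standard deviations. This applies, for instance, to a normal distribution truncated symmetrically at any finite point.

A common random volatility does not move the boundary between the easy and the hard cases. Let $X=\mu+\Theta A\xi$, where $\Theta>0$ is integrable and independent of $\xi$. For normal $\zeta$, these are elliptical models. Proposition 2.1 holds for them with the same proof.

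If $\zeta$ is not symmetric stable, use the instances of Theorem 3.3 with $\eta=0$. Dominance then forces $\Theta S(w)$ and $\Theta S(a_0)$ to have the same distribution. Comparing the moments of order $s\in(0,1)$ of their positive and negative parts shows the same for $S(w)$ and $S(a_0)$. Hence $G(w)=G(a_0)$, and it is NP-hard to decide whether any portfolio other than $y$ is feasible.

## 4 Approximate solution under a tolerance in the probability level

The proof of Theorem 3.5 detects violations through exponential moments, hence possibly at very extreme levels. This suggests relaxing the level rather than the monetary value. Put
$$V(z):=\sup_t\big(P(\langle z,X\rangle\le t)-P(Y\le t)\big).$$
The inequality $V(z)\le\varepsilon$ is equivalent to
$$\mathrm{VaR}_{p+\varepsilon}(\langle z,X\rangle)\ge\mathrm{VaR}_p(Y)\qquad\forall p\in(0,1-\varepsilon).$$
We call $z\in\Delta$ an *$\varepsilon$-solution* if $V(z)\le\varepsilon$ and $\langle z,\mu\rangle$ is at least the optimal value of (1). From now on, $\|\cdot\|$ is the Euclidean norm.

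To find an $\varepsilon$-solution, we shall have to bound the norm of the small exposures from below. Maximizing a norm over a polytope is NP-hard in general [3]. In our case, however, a vertex at which many exposure bounds are active already has a sufficiently large norm, and there are only few other vertices.

**Lemma 4.1** *Fix integers $D\ge1$ and $q\ge0$. Let $B$ be a rational matrix. Let $Q\ne\emptyset$ consist of those $z\in\Delta$ which satisfy $\|Bz\|_\infty\le1$ and at most $q$ further rational linear inequalities. Then one can find in polynomial time a point $\bar z\in Q$ with*
$$\|B\bar z\|^2\ge\min\Big\{D,\ \max_{z\in Q}\|Bz\|^2\Big\}.$$

**Proof.** We may assume $n\ge2$. Call a vertex $z$ of $Q$ *sparse* if fewer than $D$ components of $Bz$ equal $\pm1$. Every other vertex satisfies $\|Bz\|^2\ge D$.

Apart from sign constraints, at most $D+q$ constraints are active at a sparse vertex, including the equation $\sum_iz_i=1$. Its support therefore has at most $D+q$ elements. A vertex is determined by its support and these active constraints, so there are only polynomially many sparse vertices.

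At most $n-2+D+q$ inequalities are active at a sparse vertex. Every edge at this vertex lies on a line defined by $\sum_iz_i=1$ and by $n-2$ of these inequalities, taken as equations. Such a selection omits at most $D+q$ of them. We can thus list all these lines in polynomial time. Intersecting them with $Q$ gives all neighbouring vertices.

Compute one vertex by linear programming and search the edge graph of $Q$ from it. If a vertex that is not sparse appears, return it. Otherwise, since the graph is connected, the search lists all vertices in polynomial time. In that case return one which maximizes the convex function $\|Bz\|^2$. ∎

**Theorem 4.2** *Let $\zeta$ have finite variance and a continuous distribution function. For every $\varepsilon\in(0,1)$ there is a polynomial time algorithm which computes an $\varepsilon$-solution of each instance of (1) with nonconstant benchmark.*

**Proof.** We start with three probabilistic facts. Put $\varepsilon':=\varepsilon/16$, let $Z$ be standard normal, and let $W$ denote the Wasserstein distance of order one. By Lindeberg's theorem and the boundedness of the second moments,
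$$\omega(\delta):=\sup\big\{W(S(u),\sigma\|u\|Z)\ \big|\ \|u\|\le1,\ \|u\|_\infty\le\delta\big\}\to0\qquad(\delta\to0),\tag{5}$$
where $u$ may have any dimension.

Moreover, there is $\beta>0$ such that
$$P\big(t\le S(u)\le t+\beta\|u\|\big)\le\varepsilon'\qquad\text{for all }t\text{ and all }u\ne0.\tag{6}$$
Indeed, otherwise there would be a sequence of unit vectors $u$ for which $S(u)$ gives mass more than $\varepsilon'$ to intervals of length tending to zero. If $\|u\|_\infty\to0$ along a subsequence, this contradicts the central limit theorem. If not, we condition on all factors except one with largest $|u_j|$. This contradicts the uniform continuity of the distribution function of $\zeta$.

Finally, Markov's inequality gives, for $b>0$,
$$W(U,U')\le\varepsilon'b\quad\Longrightarrow\quad P(U\le t)\le P(U'\le t+b)+\varepsilon'\quad\forall t.\tag{7}$$
Fix an integer $h$ such that $\delta:=1/h$ satisfies $4\sigma\delta+2\omega(\delta)\le\varepsilon'\beta/2$.

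*Evaluation of $V$.* For rational $u\ne0$, at most $h^2$ components exceed $\delta\|u\|$ in absolute value. Replace the corresponding factors by independent copies of a fixed approximation of $\xi_1$ with finitely many rational values and rational probabilities. Replace the remaining sum by a similar approximation of $\sigma Z$, multiplied by a rational approximation of the norm of the remaining components.

By (5), sufficiently fine fixed approximations yield a variable within $W$-distance $\varepsilon'\beta\|u\|$ of $S(u)$. This variable has a bounded number of values. By (6) and (7), its distribution function is uniformly within $2\varepsilon'$ of that of $S(u)$. The case $u=0$ is trivial. Thus $V(z)$ can be computed in polynomial time up to an error $4\varepsilon'=\varepsilon/4$.

*Cells.* Choose

- a power of two $s$ with $\|w(y)\|\le s\le2\max_i\|a_i\|$;
- a set $H$ of at most $h^2$ factors, and integers $k_j$ with $|k_j|\le h^2$ for $j\in H$;
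- an integer $l\in\{0,\dots,h-1\}$.

Since $w(y)\ne0$, there are polynomially many choices. Put $Bz:=(w_j(z)/(\delta s))_{j\notin H}$. The corresponding *cell* consists of all $z\in\Delta$ with
$$|w_j(z)-k_j\delta^2s|\le\delta^2s\quad(j\in H),\qquad\|Bz\|_\infty\le1,\qquad l\le\|Bz\|\le l+1.\tag{8}$$
Every portfolio with $\|w(z)\|\le s$ lies in a cell of scale $s$, as one sees by taking $H=\{j\mid|w_j(z)|>\delta s\}$.

Let $z,z'$ belong to the same cell. Their exposures in $H$ differ by at most $2\delta s$ in norm. The norms of their other exposures differ by at most $\delta s$. Applying (5) to these other exposures, we obtain
$$W\big(S(w(z)),S(w(z'))\big)\le(3\sigma\delta+2\omega(\delta))\,s.\tag{9}$$

*Optimization over a cell.* For rational $r$, let $Q\subseteq\Delta$ be defined by the first two conditions in (8) and by $\langle z,\mu\rangle\ge r$. If $Q\ne\emptyset$, compute a minimizer $\underline z$ of $\|Bz\|^2$ on $Q$ by [14]. Also compute the point $\bar z$ of Lemma 4.1 with $D=h^2$ and $q=2h^2+1$.

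Since $Q$ is convex and $l<h$, the cell meets $Q$ if and only if $\|B\underline z\|\le l+1$ and $\|B\bar z\|\ge l$. In that case, one of these two points lies in the cell, or bisection of the segment between them finds a point of the cell in polynomially many steps.

Let $\kappa>0$ be a rational of polynomial length with $\kappa\|a_i-a_{i'}\|\le\delta s$ for all $i,i'$. Let $\vartheta$ be the smallest positive difference between components of $\mu$, or $\vartheta=1$ if there is none. For each nonempty cell, bisection in $r$ gives a point whose expected return is within $\kappa\vartheta$ of the maximum over the cell.

From the assets of non-maximal mean, transfer total weight $\kappa$, or all their weight if it is less, to an asset of maximal mean. Call the result $\hat z$ the *candidate* of the cell. Its expected return has either risen by at least $\kappa\vartheta$ or equals $\max_i\mu_i$. Its exposure vector has moved by at most $\delta s$. In view of (9), every $z$ in the cell satisfies
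$$\langle\hat z,\mu\rangle\ge\langle z,\mu\rangle,\qquad W\big(S(w(\hat z)),S(w(z))\big)\le\varepsilon'\beta s/2.\tag{10}$$

*Selection.* Accept each candidate whose computed value of $V$ is at most $\varepsilon/2$, and return an accepted candidate of largest expected return. Every accepted candidate satisfies $V\le\varepsilon$.

Let $z^*$ solve (1), and let $s$ be the least power of two not below $\max\{\|w(z^*)\|,\|w(y)\|\}$. Let $\hat z$ be the candidate of a cell of scale $s$ containing $z^*$. By (7) and (10),
$$P(\langle\hat z,X\rangle\le t)\le P(\langle z^*,X\rangle\le t+\beta s/2)+\varepsilon'.$$
If $\|w(z^*)\|\ge s/2$, apply (6) to $w(z^*)$ and then use the feasibility of $z^*$. Otherwise $\|w(y)\|\ge s/2$, and we use feasibility first and then (6) for $w(y)$. In both cases, the right-hand side is at most $P(Y\le t)+2\varepsilon'$. Hence $\hat z$ is accepted. By (10), its expected return is at least the optimal value. ∎

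The degree of the polynomial in this proof grows as $\varepsilon$ decreases. We now show that such growth cannot be avoided for any non-normal $\zeta$. We use the exponential time hypothesis in the following form, which is equivalent to the usual one by [12]: there is $\gamma>0$ such that satisfiability of 3-CNF formulas with $M$ clauses cannot be decided in time $O(2^{\gamma M})$.

**Theorem 4.3** *Let $\zeta$ be non-normal with finite variance, and assume the exponential time hypothesis. There is no constant $\nu$ such that, for every $\varepsilon>0$, some algorithm computes $\varepsilon$-solutions of all instances with nonconstant benchmark in time $O(N^\nu)$. Here $N$ is the input length, and the implied constant may depend on $\varepsilon$.*

**Proof.** Fix $k$ and split the clauses of a formula into $k$ groups of at most $\lceil M/k\rceil$ clauses. Let $E$ consist of the $k$ group labels and of all triples $(v,j,j')$ such that $j<j'$ and the variable $v$ occurs in both groups $j$ and $j'$.

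For each group $j$ and each assignment of its variables that satisfies its clauses, form a set containing

- the label $j$;
- the triples $(v,j,j')\in E$ for which $v$ is true;
- the triples $(v,j',j)\in E$ for which $v$ is false.

The resulting sets $C_1,\dots,C_n$ admit an exact cover if and only if the formula is satisfiable. Every exact cover has $k$ members.

Let $L$ be an integer to be chosen. With the notation (2), let the exposures consist of one copy of each $x_i$, of $L$ copies of each $d_e$, and of $k$ copies of $z_0$. Put $\mu_0=0$ and $\mu_i=1/L$ for $i\ge1$, and let $y$ hold asset $0$ only. Then $Y$ is a sum of $k$ factors. If there is an exact cover, the optimal value is $1/L$, so every $\varepsilon$-solution has $z_0=0$.

We claim that $L$ can be chosen, depending only on $k$ and $\zeta$, such that the following holds: if there is no exact cover, then $z_0=0$ implies $V(z)>1/L$. Suppose not. Then there are instances without exact cover, with $L\to\infty$, and portfolios with $z_0=0$ whose exposures $w$ satisfy
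$$P(S(w)\le t-1/L)\le P(Y\le t)+1/L\qquad\forall t.\tag{11}$$

First, $\|w\|$ stays bounded. Otherwise, along a subsequence, (11) shows that the negative part of $S(w)/\|w\|$ tends to zero in probability. These variables have mean zero and variance $\sigma^2$, so they would tend to zero in $L^1$. However, $|\varphi(t)|\le e^{-\sigma^2t^2/4}$ for small $|t|$, and their characteristic functions obey the same bound. This is a contradiction.

Since each $d_e$ occurs $L$ times among the exposures, it follows that $\max_e|d_e|\to0$ and $\max_ix_i\le1+o(1)$. The sequence $S(w)$ is bounded in $L^2$. Each of its limit distributions has mean zero and, by (11), dominates $Y$. It must therefore be the distribution of $Y$. Thus $S(w)\to Y$ in distribution.

For $|u|<t_0/2$, consider the even function
$$f(u):=\log|\varphi(2u)|-4\log|\varphi(u)| .$$
It satisfies $f(u)=o(u^2)$ at zero. It does not vanish identically. Otherwise, repeated halving would give $\log|\varphi(u)|=-\sigma^2u^2/2$ on $(-t_0,t_0)$, and hence on $\mathbb R$. Then $\xi_1-\xi_2$ would be normal, and so would $\zeta$ by Cramér's decomposition theorem.

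Choose $u_1>0$ with $f(u_1)\ne0$, and let $t$ be the smallest maximizer of $|f(u)|/u$ on $(0,u_1]$. Convergence of the characteristic functions yields
$$\sum_jf(tw_j)\to kf(t).$$
The exposures $d_e$ contribute $o(1)\|w\|^2=o(1)$ to this sum. By the choice of $t$ and continuity, $|f(tx_i)|\le(1+o(1))x_i|f(t)|$ uniformly in $i$. For $x_i\le2/3$, the factor $1+o(1)$ can be replaced by a constant smaller than $1$. Since $\sum_ix_i=k$, we conclude that
$$\sum_{i:\,x_i\le2/3}x_i\to0 .$$
On the other hand, $\sum_{i:\,e\in C_i}x_i\to1$ uniformly in $e$. Eventually, therefore, every element lies in exactly one set with $x_i>2/3$. These sets form an exact cover, a contradiction. The claim is proved.

With this $L$, a $(1/L)$-solution has $z_0=0$ if and only if the formula is satisfiable. For fixed $k$, the instance can be written down in time $O(2^{7M/k})$. Algorithms as in the statement, with $\nu\ge1$, would thus decide satisfiability in time $O(2^{7\nu M/k})$. For large $k$, this contradicts the hypothesis. ∎

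Finally, we compare the two tolerances. The second observation of [10] is that VaR is not locally Hölder continuous with respect to the Kolmogorov metric at any continuous distribution. So an error in probability need not translate well into an error in value. Theorems 3.5 and 4.2 show a computational counterpart. For continuous non-normal factors with an exponential moment, any fixed tolerance in the level makes (1) tractable for nonconstant benchmarks, whereas a tolerance of any fixed number of standard deviations in the value leaves it NP-hard.

## References

[1] S. Benati and R. Rizzi, A mixed integer linear programming formulation of the optimal mean/value-at-risk portfolio problem, *European J. Oper. Res.* 176 (2007), 423–434.

[2] D. Bertsimas, D. de Moor, D. den Hertog and F. Donnini, Decision-weighted limit theorems: less conservative robust optimization, arXiv:2611.21944 (2026).

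[3] H. L. Bodlaender, P. Gritzmann, V. Klee and J. van Leeuwen, Computational complexity of norm-maximization, *Combinatorica* 10 (1990), 203–225.

[4] C. Daskalakis, A. De, I. Diakonikolas, A. Moitra and R. A. Servedio, A polynomial-time approximation scheme for fault-tolerant distributed storage, *Proc. SODA* (2014).

[5] A. De, Boolean function analysis meets stochastic optimization: an approximation scheme for stochastic knapsack, *Proc. SODA* (2018).

[6] D. Dentcheva and A. Ruszczyński, Semi-infinite probabilistic optimization: first-order stochastic dominance constraint, *Optimization* 53 (2004), 583–601.

[7] E. F. Fama, Portfolio analysis in a stable Paretian market, *Management Sci.* 11 (1965), 404–419.

[8] N. C. Framstad, Weighted selection from elliptical distributions: a stochastic representation and an application to portfolio separation, arXiv:2610.11822 (2026).

[9] M. R. Garey and D. S. Johnson, *Computers and Intractability*, Freeman, 1979.

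[10] R. Henrion, Some remarks on value-at-risk optimization, *Int. J. Manag. Sci. Eng. Manag.* 1 (2006), 111–118.

[11] R. Henrion, Structural properties of linear probabilistic constraints, *Optimization* 56 (2007), 425–440.

[12] R. Impagliazzo, R. Paturi and F. Zane, Which problems have strongly exponential complexity?, *J. Comput. System Sci.* 63 (2001), 512–530.

[13] A. M. Kagan, Yu. V. Linnik and C. R. Rao, *Characterization Problems in Mathematical Statistics*, Wiley, 1973.

[14] M. K. Kozlov, S. P. Tarasov and L. G. Khachiyan, The polynomial solvability of convex quadratic programming, *USSR Comput. Math. Math. Phys.* 20 (1980), 223–228.

[15] T. Kuosmanen, Efficient diversification according to stochastic dominance criteria, *Management Sci.* 50 (2004), 1390–1406.

[16] C. M. Lagoa, X. Li and M. Sznaier, Probabilistically constrained linear programs and risk-adjusted controller design, *SIAM J. Optim.* 15 (2005), 938–951.

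[17] J. Luedtke, New formulations for optimization under stochastic dominance constraints, *SIAM J. Optim.* 19 (2008), 1433–1450.

[18] A. Nemirovski and A. Shapiro, Convex approximations of chance constrained programs, *SIAM J. Optim.* 17 (2006), 969–996.

[19] S. Sahni, Computationally related problems, *SIAM J. Comput.* 3 (1974), 262–279.
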